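# SIGN-DIRECTED RANK-ONE CORRECTIONS: SOLVING BELLMAN'S EQUATION IN Õ(√n) SWEEPS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equations of the form $x=\Phi(h+Qx)$, where $Q$ is an unknown $N\times n$ substochastic matrix and $\Phi$ is a known mapping that is nonexpansive in the maximum norm, such as a minimum over controls. A *sweep* returns the vector of Q-factors $h+Qx$ at a chosen $x$. If there is a solution of norm at most a known $R$, we show that $O\big(\sqrt{n\log(nN/\delta)}\,\log(1/\epsilon)\big)$ sweeps yield a residual of at most $\epsilon R$, with probability at least $1-\delta$. No separation of eigenvalues is assumed. The result covers discounted and Markov renewal problems, discounted zero-sum games, and stochastic shortest path problems in which all policies terminate, with logarithmic dependence on the horizon. The method uses rank-one corrections along vectors of signs. We also show that $\Omega(\sqrt{n/\log n})$ sweeps are necessary for turn-based games with discount factor $1-n^{-3}$. The bounds count sweeps in exact arithmetic; the work between sweeps is not polynomially bounded.

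## 1. INTRODUCTION

Let $F:\Re^n\to\Re^n$ be given by

$$F(x)=\Phi(h+Qx), \tag{1}$$

where $h\in\Re^N$, $Q$ is an $N\times n$ matrix with nonnegative elements and row sums at most one, and $\Phi:\Re^N\to\Re^n$ satisfies $\|\Phi(z)-\Phi(\bar z)\|\le\|z-\bar z\|$ for all $z,\bar z$. (Throughout, $\|\cdot\|$ is the maximum norm and a prime indicates a transpose. The function $\operatorname{sgn}$ acts componentwise, with $\operatorname{sgn}(0)=1$.) The principal example is the Markovian decision problem

$$F_i(x)=\min_{u\in U(i)}\Big\{h_i(u)+\sum_{j=1}^n q_{ij}(u)x_j\Big\},\qquad i=1,\dots,n, \tag{2}$$

with $N$ state-control pairs. Replacing the minimum by a maximum at some states gives a turn-based game. Replacing it by the value of a matrix game gives the games of Shapley [Sha53].

We regard $\Phi$ as known, while $h$ and $Q$ are accessible only through *sweeps*. A sweep at $x$ returns $h+Qx$. In Eq. (2) these are the Q-factors, which one value iteration computes before it minimizes. We ask how many sweeps are needed to find a fixed point of $F$. With a discount factor $\alpha$, value iteration needs a number proportional to $1/(1-\alpha)$. Alternatively, $n+1$ sweeps reveal all the data.

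The classical way to reduce the first count is to extrapolate, as in MacQueen [McQ66] and Porteus and Totten [PoT78]. Bertsekas [Ber95] showed that for a fixed policy, the iteration $x:=F(x+\gamma d)$, with $d$ a dominant eigenvector and $\gamma$ minimizing the residual, converges at the subdominant rate. He identified two limitations. The method needs a gap between the leading eigenvalue moduli, and its analysis does not allow the policy to change. He also noted that Krylov subspace methods do not adapt readily to Eq. (2). Adaptive aggregation [BeC89] and recent deflation methods [LRR24], [Lee26] pursue related ideas, with gains that depend on the structure of the transition matrices.

Several general results bear on the question. Methods confined to the span of past residuals obey lower bounds of order $\alpha^k$ for roughly the first $n$ iterations [GoG23], [LeR23]. For general linear systems, even perfectly conditioned ones, any algorithm without access to the transpose needs order $n$ matrix-vector products [DEM26]. On the positive side, preconditioners for symmetric Laplacian systems can be recovered from such products [JLM23]. For discounted problems, sweeps can be traded against simulated transitions, with bounds polynomial in $1/(1-\alpha)$ [JKS25]. The work closest to ours is that of Chen, Li, and Yannakakis [CLY24], who find an $\epsilon$-fixed point of any maximum norm contraction with a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$. That number is at least linear in $n$, so here it does not improve on reading the data. We know of no earlier bound for Eq. (2) that is both sublinear in $n$ and polylogarithmic in the horizon.

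In this paper we give such a bound. Up to logarithmic factors, $\sqrt n$ sweeps suffice for every mapping (1) that has a fixed point in a known ball (Prop. 1). For this class the exponent $1/2$ is optimal, already for turn-based games with two controls per state (Prop. 3).

The central idea is easiest to describe when $F$ is discounted, with fixed point $x^*$, and all transition probabilities are at most $r/n$. Given a trial vector $c$, we iterate

$$x:=F(x+\gamma d),\qquad d=\operatorname{sgn}(c-x), \tag{3}$$

while decreasing $\gamma$ geometrically. This rank-one correction disregards the roughly $n/(4r)$ worst components of $c$. After logarithmically many steps, *every* component of $x$ is more accurate than the worst of the remaining components of $c$, up to a small tolerance. We thereby learn the sign of $x_j^*-c_j$ at all the $n/(4r)$ worst components at once. A search based on this information behaves as if the dimension were $O(r)$.

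For a general $Q$ we use two phases. The first spends about $\sqrt n$ random sweeps to extract the large elements of each row. What remains has the above property with $r$ about $\sqrt n$, and the second phase applies the search to it.

Two limitations should be kept in mind. First, as in [CLY24], we count evaluations only. Our choice of trial vectors involves an exponentially large convex program, so we claim nothing about running time; for that question see [SoF26]. Second, the lower bound uses both minimization and maximization. We do not know whether the exponent $1/2$ is optimal for Eq. (2) alone.

## 2. MAIN RESULT

Our upper bound is as follows.

**Proposition 1:** Let $F$ be given by Eq. (1), let $x^*$ be a fixed point of $F$, and let $\epsilon,\delta\in(0,1/2]$.

(a) Suppose that $\|x^*\|\le R$ for a known $R>0$. There is a randomized algorithm that uses

$$O\Big(\sqrt{n\log(nN/\delta)}\;\log(1/\epsilon)\Big) \tag{4}$$

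sweeps and, with probability at least $1-\delta$, returns an $x$ with $\|F(x)-x\|\le\epsilon R$.

(b) Suppose instead that for a known $H\ge1$,

$$\|x-x^*\|\le H\|F(x)-x\|,\qquad\forall\ x\in\Re^n. \tag{5}$$

Then, with $\log(1/\epsilon)$ replaced by $\log(H/\epsilon)$ in Eq. (4), we can obtain $\|x-x^*\|\le\epsilon\|F(0)\|$ with probability at least $1-\delta$.

If all row sums of $Q$ are at most $\alpha<1$, Eq. (5) holds with $H=1/(1-\alpha)$. It also holds for a stochastic shortest path problem in which every policy terminates within $H$ expected stages. To see this, let $\xi_i$ be the largest expected number of stages from $i$, so that $1+\sum_jq_{ij}(u)\xi_j\le\xi_i\le H$. If $t=\max_i|x_i-x_i^*|/\xi_i$ is attained at $i$, then $t\xi_i\le|x_i-F_i(x)|+t(\xi_i-1)$. Hence $t\le\|F(x)-x\|$, and Eq. (5) follows.

The proof of Prop. 1 rests on three lemmas, the first two of which describe the second phase. Fix a probability vector $\nu\in\Re^n$ and a scalar $r\ge1$, and define

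$$\|x\|_{\nu,r}=\max\Big\{\sum_jp_j|x_j|\ \Big|\ 0\le p_j\le r\nu_j,\ \sum_jp_j=1\Big\}. \tag{6}$$

For uniform $\nu$ and integer $n/r$, this is the average of the $n/r$ largest of the $|x_j|$. Lemmas 1 and 2 concern a mapping $G:\Re^n\to\Re^n$ and an unknown vector $\bar x$ such that

$$\|\bar x\|\le\rho,\qquad\|G(x)-\bar x\|\le\alpha\|x-\bar x\|_{\nu,r},\qquad\forall\ x\in\Re^n, \tag{7}$$

where $\nu$, $r$, $\rho>0$, and $\alpha\in(0,1)$ are known. For $c\in\Re^n$, let $D(c)$ be the largest $t\ge0$ for which $\{j\mid|c_j-\bar x_j|\ge t\}$ has $\nu$-measure at least $1/(4r)$. Thus

$$\nu\big\{j\ \big|\ |c_j-\bar x_j|>D(c)\big\}<\frac1{4r}\le\nu\big\{j\ \big|\ |c_j-\bar x_j|\ge D(c)\big\}. \tag{8}$$

The algorithm never needs to know $D(c)$.

**Lemma 1:** Assume Eq. (7). For any $c\in\Re^n$, let $x^0=0$ and

$$x^{l+1}=G(x^l+\gamma_ld^l),\qquad d^l=\operatorname{sgn}(c-x^l),\qquad\gamma_l=\frac\rho2\Big(\frac34\Big)^l. \tag{9}$$

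Then $\|x^l-\bar x\|\le\alpha D(c)+(3/4)^l\rho$ for all $l\ge1$.

**Proof:** Write $D=D(c)$. We show by induction that $\|x^l-\bar x\|\le D+2\gamma_l$, which holds for $l=0$. Assume it for $l$, and let $e=x^l-\bar x$.

Consider a component with $|c_j-\bar x_j|\le D$. We claim that

$$|e_j+\gamma_ld_j^l|\le D+\gamma_l.$$

This is clear if $|e_j|\le D$. If $e_j>D$, then $x_j^l>c_j$, so $d_j^l=-1$ and $e_j-\gamma_l\in(D-\gamma_l,D+\gamma_l]$. The case $e_j<-D$ is symmetric.

At the other components we have $|e_j+\gamma_ld_j^l|\le D+3\gamma_l$. By Eq. (8), any $p$ admissible in Eq. (6) gives these components total mass at most $1/4$. Therefore

$$\|e+\gamma_ld^l\|_{\nu,r}\le D+\gamma_l+\tfrac14\cdot2\gamma_l=D+2\gamma_{l+1}.$$

Equation (7) now gives $\|x^{l+1}-\bar x\|\le\alpha(D+2\gamma_{l+1})$. This completes the induction and proves the lemma. **Q.E.D.**

Next we choose the trial vectors. The idea of a query point that rules out half of the candidate solutions, whatever signs are returned, comes from [CLY24]. Here a candidate specifies only $O(r)$ components, which removes the dependence on $n$. A correct candidate may then occasionally be contradicted, so we lower its weight rather than discard it, as in the weighted majority method [LiW94].

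**Lemma 2:** Assume Eq. (7), let $\epsilon\in(0,1/2]$, and let $\Lambda=\log\big(1/((1-\alpha)\epsilon)\big)$. There is a deterministic procedure that uses $O(r\Lambda^2)$ evaluations of $G$ and returns $O(r\Lambda)$ vectors, one of which is within $\epsilon\rho$ of $\bar x$.

**Proof:** Let $\eta=(1-\alpha)\epsilon\rho/4$. Let $\Gamma$ be the set of midpoints of $\lceil\rho/\eta\rceil$ equal subintervals of $[-\rho,\rho]$, and put

$$m=\lceil9r\rceil,\qquad K=\big\lceil4m\log_2|\Gamma|\big\rceil.$$

A *candidate* is a list $\sigma=(j_1,\dots,j_m;t_1,\dots,t_m)$ of indices $j_a\in\{1,\dots,n\}$, not necessarily distinct, and values $t_a\in\Gamma$. Its initial weight is $w_\sigma=\nu_{j_1}\cdots\nu_{j_m}$, so the total initial weight is $|\Gamma|^m$. Define

$$f_\sigma(c)=\max_{1\le a\le m}|t_a-c_{j_a}|.$$

We perform $K$ rounds of the following steps.

(1) Choose a minimizer $c$ of $\sum_\sigma w_\sigma f_\sigma(c)$. One exists because this function is convex, piecewise linear, and nonnegative.

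(2) Use Lemma 1, with $\lceil\log_{4/3}(\rho/\eta)\rceil$ iterations, to obtain $y$ with $\|y-\bar x\|\le\alpha D(c)+\eta$. Output $y$, and set $s=\operatorname{sgn}(y-c)$.

(3) Call $\sigma$ *confirmed* if $s_{j_a}(t_a-c_{j_a})>0$ for every $a$ that attains the maximum in $f_\sigma(c)$. Halve the weights of all other candidates.

The numbers of evaluations and outputs are as stated.

The directional derivative of $f_\sigma$ at $c$ along $s$ is $-1$ if $\sigma$ is confirmed, and $+1$ otherwise. Since $c$ is a minimizer, the confirmed candidates carry at most half of the weight. The total weight after $K$ rounds is therefore at most $(3/4)^K|\Gamma|^m$.

Suppose, to obtain a contradiction, that $(1-\alpha)D(c)>3\eta$ in every round. Fix $\hat x\in\Gamma^n$ with $\|\hat x-\bar x\|\le\eta$, and call $\sigma$ *correct* if $t_a=\hat x_{j_a}$ for all $a$. The initial weights form a probability distribution on the correct candidates, under which $j_1,\dots,j_m$ are independent with law $\nu$.

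Consider one round, and write $D=D(c)$. If a correct candidate contains an index $j$ with $|c_j-\bar x_j|\ge D$, then $f_\sigma(c)\ge D-\eta$. At every maximizing index $i=j_a$ we then have

$$|y_i-\hat x_i|\le\alpha D+2\eta<D-\eta\le|\hat x_i-c_i|.$$

Thus $y_i-c_i$ and $\hat x_i-c_i$ are nonzero and of the same sign, and the candidate is confirmed. By Eq. (8), the probability that a correct candidate contains no such index $j$ is at most

$$\big(1-1/(4r)\big)^m\le e^{-9/4}<1/8.$$

A random correct candidate is thus halved at most $K/8$ times on average. By Jensen's inequality, the final weight of the correct candidates is at least $2^{-K/8}$. Hence $2^{-K/8}\le(3/4)^K|\Gamma|^m$. Since $\log_2(4/3)-1/8>1/4$, this contradicts the choice of $K$.

In some round, therefore, $D(c)\le3\eta/(1-\alpha)$. The output of that round satisfies $\|y-\bar x\|\le4\eta/(1-\alpha)=\epsilon\rho$. **Q.E.D.**

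The third lemma describes the first phase. Its measurements are those of the Count-Min sketch [CoM05]. We choose a threshold for each row so that the remainder is both nonnegative and well spread.

**Lemma 3:** Let $T\ge1$ be an integer and let $\lambda=\lceil\log_2(nN/\delta)\rceil$. With $4T\lambda+1$ sweeps we can compute $h$ and a matrix $A$ such that, with probability at least $1-\delta$, we have $0\le A\le Q$, and every element of $Q-A$ is at most $1/T$ times the sum of its row.

**Proof:** A sweep at $0$ gives $h$. Assign the indices $1,\dots,n$ independently and uniformly to $4T$ groups, and sweep at the indicator vector of each group. Repeat this independently $\lambda$ times.

Consider a row $p$ of $Q$. We know its mass on every group, and hence also $\sum_jp_j$. Let $\bar p_j$ be the least of the masses of the $\lambda$ groups that contain $j$, so that $\bar p_j\ge p_j$. For the analysis, let $\theta^*$ be the largest $\theta\ge0$ such that

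$$\sum_j\min\{p_j,\theta\}\ge2T\theta.$$

Fix $j$, one repetition, and $\theta>\theta^*$. The sum of $\min\{p_k,\theta\}$ over the other members $k$ of the group of $j$ has mean at most $\theta/2$. With probability at least $1/2$ this sum is less than $\theta$. In that case no term is truncated, so the actual mass of those members is less than $\theta$. Letting $\theta\downarrow\theta^*$, we see that this mass exceeds $\theta^*$ with probability at most $1/2$. By a union bound, with probability at least $1-nN2^{-\lambda}\ge1-\delta$, every row satisfies

$$p_j\le\bar p_j\le p_j+\theta^*,\qquad j=1,\dots,n. \tag{10}$$

Assume that this is so. With $t^+=\max\{t,0\}$, the function

$$\tau(\theta)=\sum_jp_j-\sum_j(\bar p_j-\theta)^+$$

is known to us. By Eq. (10), $\tau(2\theta^*)\ge\sum_j\min\{p_j,\theta^*\}\ge2T\theta^*$. Hence there is a largest $\hat\theta\ge0$ with $\tau(\hat\theta)\ge T\hat\theta$, and it satisfies $\hat\theta\ge2\theta^*$. Take $a_j=(\bar p_j-\hat\theta)^+$ as the corresponding row of $A$. Then $0\le a_j\le p_j$, and

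$$p_j-a_j\le\hat\theta\le\frac{\tau(\hat\theta)}T=\frac1T\sum_k(p_k-a_k).$$

**Q.E.D.**

**Proof of Proposition 1:** (a) For $\alpha\in(0,1)$, let $\bar x$ be the fixed point of the contraction $x\mapsto F(\alpha x)$. We have

$$\|\bar x-x^*\|\le\|\alpha\bar x-x^*\|\le\alpha\|\bar x-x^*\|+(1-\alpha)R,$$

so that $\|\bar x-x^*\|\le R$. Consequently

$$\|\bar x\|\le2R,\qquad\|F(\bar x)-\bar x\|=\|F(\bar x)-F(\alpha\bar x)\|\le2(1-\alpha)R. \tag{11}$$

We take $\alpha=1-\epsilon/4$ and, with $\lambda$ as in Lemma 3,

$$T=\Big\lceil\sqrt{n/\lambda}\;\log_2(1/\epsilon)\Big\rceil.$$

If $\lambda\ge n$ or $T>n$, the bound (4) allows $n+1$ sweeps. We then read $h$ and $Q$ and return $\bar x$. Otherwise we apply Lemma 3, and we assume that its conclusion holds.

Define $G(x)$ to be the unique solution $y$ of

$$y=\Phi\big(h+\alpha Ay+\alpha(Q-A)x\big). \tag{12}$$

This is a splitting of the kind used in [RWG22]. The right-hand side is a contraction in $y$, and it is completely known after one sweep at $x$. Thus an evaluation of $G$ costs one sweep. Moreover $G(\bar x)=\bar x$.

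Let $\nu$ be uniform and let $r=n/T$. Let $\beta_k$ and $\tau_k$ be the sums of the $k$th rows of $A$ and $Q-A$, so that $\beta_k+\tau_k\le1$. By Lemma 3, each nonzero row of $Q-A$, divided by its sum, is admissible in Eq. (6). For any $x$ and $\tilde x$ we therefore have

$$\|G(x)-G(\tilde x)\|\le\max_k\Big\{\alpha\beta_k\|G(x)-G(\tilde x)\|+\alpha\tau_k\|x-\tilde x\|_{\nu,r}\Big\}.$$

Taking a maximizing $k$ and using $\tau_k\le1-\alpha\beta_k$, we obtain

$$\|G(x)-G(\tilde x)\|\le\alpha\|x-\tilde x\|_{\nu,r}. \tag{13}$$

Hence Eq. (7) holds with $\rho=2R$.

Apply Lemma 2 with $\epsilon/8$ in place of $\epsilon$. One of its outputs $y$ is within $\epsilon R/4$ of $\bar x$, and by Eq. (11),

$$\|F(y)-y\|\le2\|y-\bar x\|+2(1-\alpha)R\le\epsilon R.$$

We compute the residual of each output with one more sweep, and return the output with the least residual. The total number of sweeps is

$$O\Big(T\lambda+\frac nT\log^2(1/\epsilon)\Big),$$

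which is the bound (4).

(b) Equation (5) at $x=0$ gives $\|x^*\|\le H\|F(0)\|$. If $F(0)=0$ we are done. Otherwise apply part (a) with $R=H\|F(0)\|$ and with $\epsilon/H^2$ in place of $\epsilon$, and use Eq. (5) again. **Q.E.D.**

Randomization is used only in the first phase. The final residual is computed exactly, so the algorithm knows whether it has met its tolerance. The argument never assumes that the minimizing policy settles down.

## 3. A DIMENSION-FREE VERSION

When the transition probabilities are already well spread, the first phase can be omitted. The method then needs only the values of $F$, rather than the Q-factors, and its count depends on neither $n$ nor $N$.

**Proposition 2:** Suppose that $F:\Re^n\to\Re^n$ has a fixed point of norm at most $R$ and satisfies

$$\|F(x)-F(\tilde x)\|\le\|x-\tilde x\|_{\nu,r},\qquad\forall\ x,\tilde x\in\Re^n, \tag{14}$$

where $R>0$, $\nu$, and $r$ are known.

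(a) For every $\epsilon\in(0,1/2]$, a deterministic algorithm finds an $x$ with $\|F(x)-x\|\le\epsilon R$ using $O\big(r\log^2(1/\epsilon)\big)$ evaluations of $F$.

(b) Condition (14) holds for the mapping (1) if, for each $j$, all elements of the $j$th column of $Q$ are at most $r\nu_j$.

**Proof:** (a) By Eq. (14), $F$ is nonexpansive in the maximum norm, so Eq. (11) holds. Take $\alpha=1-\epsilon/4$. The mapping $G(x)=F(\alpha x)$ satisfies Eq. (7) with $\rho=2R$. Apply Lemma 2 and select an output as in the proof of Prop. 1(a).

(b) Since $\sum_jr\nu_j\ge1$, each row $p$ of $Q$ can be increased to a probability vector that is still bounded by $r\nu$. Hence $|p'(x-\tilde x)|\le\|x-\tilde x\|_{\nu,r}$, and Eq. (14) follows because $\Phi$ is nonexpansive. **Q.E.D.**

It is instructive to compare this with the multiple-rank correction of [Ber95, Section 3]. Let $\nu$ be positive, and consider one policy with $q_{ij}\le r\nu_j$ and eigenvalues $\lambda_1,\dots,\lambda_n$. Schur's inequality, applied after a diagonal similarity, gives

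$$\sum_i|\lambda_i|^2\le\sum_{i,j}\frac{\nu_i}{\nu_j}q_{ij}^2\le r.$$

At most $4r$ eigenvalues thus have modulus above $1/2$, so for this policy a correction along an invariant subspace of dimension at most $4r$ gives fast asymptotic convergence. With several policies, the subspaces may all differ. Proposition 2 shows that a count proportional to $r$ nevertheless holds globally for the nonlinear equation.

Transition densities with additional regularity were used by Rust [Rus97] to obtain randomized bounds that are polynomial in the horizon and in $1/\epsilon$. His cost model is different, since it charges for the evaluations of the density.

## 4. A LOWER BOUND FOR STOCHASTIC GAMES

We now show that the factor $\sqrt n$ in Prop. 1 cannot be replaced by a smaller power. By a *binary game* we mean a mapping (1) in which each $F_i$ is the minimum or the maximum of at most two Q-factors, with all costs in $[-1,1]$. The bound holds even if the costs are given to the algorithm.

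**Proposition 3:** There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$. Consider the binary games with $n$ states in which the row sums of $Q$ are at most $1-n^{-3}$ and $\|x^*\|\le4$. Suppose that on each such game, a randomized algorithm returns a vector within $1/2$ of $x^*$ with probability at least $1/2$. Then it uses at least $c_0\sqrt{n/\log n}$ sweeps in the worst case.

For these games Prop. 1 gives $O(\sqrt n\log^{3/2}n)$ sweeps, so the two bounds differ by a factor $O(\log^2n)$.

The proof uses a chain of stages that can only be uncovered one at a time, a familiar device in oracle lower bounds (see e.g. [Nem94]). Each stage hides the input of the next in tiny biases of its transition probabilities. Feedback loops amplify these biases to order one.

**Proof:** Let $W$ be a large multiple of $200$, and put

$$M=W/200,\qquad s=\lceil12\log_2W\rceil,\qquad\kappa=1/(8W).$$

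Choose subsets $S_1,\dots,S_W$ of $\{1,\dots,s\}$ so that no nonempty collection of at most 12 of them has empty symmetric difference. A greedy choice works, since at each step at most $W^{11}<2^s$ subsets are excluded. For $z\in\{-1,1\}^s$, define $b(z)\in\{-1,1\}^W$ by

$$b_k(z)=\prod_{i\in S_k}z_i.$$

When $z$ is uniform, the moments of $b(z)$ of degree at most 12 equal those of independent uniform signs.

*Step 1: The game.* We first define an undiscounted mapping $F^0$ through its fixed point equations. There are $M$ stages and sign vectors $z^1,\dots,z^{M+1}$. Stage $\ell$ has $2s$ input states, whose intended values are $\pm z_i^\ell$. In stage 1 these are terminal states whose costs equal those values.

From the inputs of stage $\ell$ we build states with intended values $\pm b_k(z^\ell)$. For this we use the identity

$$uv=\max\big\{\min\{u,v\},\ \min\{-u,-v\}\big\},\qquad u,v\in\{-1,1\},$$

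and the same identity with $-v$ in place of $v$. This takes $O(sW)$ states, arranged in a circuit of depth at most $2s$ that does not depend on $z^\ell$. For $\sigma=\pm1$, let $B_{k\sigma}$ be the component of $x$ with intended value $\sigma b_k(z^\ell)$.

The stage also has $2s$ *amplifiers*, one for each of the values $\pm z_i^{\ell+1}$, which we call its *target*. An amplifier has a parameter $g\in\Re^W$ with $\|g\|\le W$. It has $4W+1$ states of its own, with equations

$$X_{k\sigma}=\max\{Z-\kappa,\ B_{k\sigma}\},\qquad Y_{k\sigma}=\min\{Z+\kappa,\ X_{k\sigma}\}, \tag{15}$$

$$Z=\sum_{k=1}^W\sum_{\sigma=\pm1}p_{k\sigma}Y_{k\sigma},\qquad p_{k\sigma}=\frac{1+\sigma g_k/W}{2W}. \tag{16}$$

The $p_{k\sigma}$ form a probability vector. The states $Z$ of stage $\ell$ are the inputs of stage $\ell+1$. For an amplifier with target $\zeta$, we require

$$\frac1W\le\zeta\,\frac{g'b(z^\ell)}{\sqrt W}\le\frac2W. \tag{17}$$

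There are $\Theta(W^2\log W)$ states in all. Given $n$, take the largest $W$ for which they number at most $n$, and add isolated cost-free terminal states to reach $n$. Then $W=\Theta(\sqrt{n/\log n})$. The game is $F(x)=F^0(\alpha x)$, with $\alpha=1-n^{-3}$.

*Step 2: The solution reveals $z^M$.* Let $\eta=W^{-4}$, and suppose that $\|F^0(x)-x\|\le\eta$. Suppose that the inputs of a stage are within $\Delta$ of their intended values. Then its $B_{k\sigma}$ are within $\bar\Delta=\Delta+2s\eta$ of theirs.

For an amplifier of this stage, let

$$f(t)=\sum_{k,\sigma}p_{k\sigma}\,[B_{k\sigma}-t]_\kappa,$$

where $[\cdot]_\kappa$ is projection on $[-\kappa,\kappa]$. Equations (15) and (16) give $|f(Z)|\le3\eta$.

Assume that the target is $1$; the other case is symmetric. The pairs $(k,\sigma)$ with $\sigma b_k(z^\ell)=1$ have total probability $(1+\mu)/2$, where

$$\mu=g'b(z^\ell)/W^2\ge W^{-5/2}$$

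by Eq. (17). It follows that $f(t)\ge\kappa\mu$ for $t\le1-\bar\Delta-\kappa$, and $f(t)=-\kappa$ for $t\ge1+\bar\Delta+\kappa$. For large $W$, both $\kappa\mu$ and $\kappa$ exceed $3\eta$, so $|Z-1|\le\bar\Delta+\kappa$. By induction, the inputs and outputs of all stages are within

$$\eta+M(\kappa+2s\eta)\le1/4$$

of their intended values.

Since $f$ is continuous and changes sign, the equations can also be solved exactly, stage by stage. This gives a fixed point of $F^0$ of norm at most 2. By Eq. (11), applied to $F^0$, the fixed point $x^*$ of $F$ satisfies $\|x^*\|\le4$ and $\|F^0(x^*)-x^*\|\le4n^{-3}\le\eta$. Therefore $z^M$ can be read from the signs of any vector within $1/2$ of $x^*$.

*Step 3: A random instance.* Fix $z^1$. Let $z^2,\dots,z^{M+1}$ be independent and uniform. Given these, let the parameters $g$ be independent standard Gaussian vectors, each conditioned on its constraint (17). Call this law $P$.

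Each $g_k$ is the sum of a centered Gaussian variable of variance at most one and a term of magnitude at most $2/W$. Hence all parameters satisfy $\|g\|\le W$ with probability $1-o(1)$. The formulas for the Q-factors make sense for every $g$, and we let the algorithm continue arbitrarily if they do not come from a valid game.

It suffices to show that any algorithm making $M-2$ sweeps identifies $z^M$ with $P$-probability $o(1)$, uniformly over algorithms. By fixing its random choices, we may take the algorithm to be deterministic.

The only unknown data are the parameters $g$. By Eq. (16), a sweep reveals one inner product $g'v$ for each amplifier, where $v_k=Y_{k,1}-Y_{k,-1}$ is read from the query. Let $\Pi_t$ be the orthogonal projection on the span of the vectors $v$ used for this amplifier in the first $t$ sweeps. Say that stage $\ell$ is *exposed at time $t$* if, for one of its amplifiers,

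$$b(z^\ell)'\,\Pi_t\,b(z^\ell)>W/100.$$

An algorithm that identifies $z^M$ can expose stage $M$ at time $M-1$, by using $v=b(z^M)$ in one extra sweep. So it is enough to prove that, with probability $1-o(1)$, no stage $\ell$ is exposed at a time $t<\ell$.

Suppose that this does happen, and take the least such $t$, with a corresponding $\ell$. Then the following event $E_{t\ell}$ occurs: stage $\ell$ is exposed at time $t$, while neither stage $\ell-1$ nor stage $\ell$ is exposed at time $t-1$.

*Step 4: The probability of $E_{t\ell}$.* Fix $1\le t<\ell\le M$. Define $\tilde P$ in the same way as $P$, but without the constraints (17) for the $4s$ amplifiers of stages $\ell-1$ and $\ell$. Let $C$ be the event that these constraints hold. Its probability given $z^2,\dots,z^{M+1}$ is constant, so $P=\tilde P(\,\cdot\mid C)$.

Under $\tilde P$, the vector $z^\ell$ is independent of all the parameters, and hence of all the queries. For a fixed orthogonal projection $\Pi$ of rank at most $M=W/200$, write

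$$b(z^\ell)'\Pi b(z^\ell)=\operatorname{rank}(\Pi)+V,\qquad V=\sum_{k\ne j}\Pi_{kj}b_k(z^\ell)b_j(z^\ell).$$

The second and sixth moments of $V$ are the same as for independent signs. In particular, $E[V^2]\le2\operatorname{rank}(\Pi)\le W$. The hypercontractive inequality [ODo14, Theorem 9.21] states that a polynomial of degree at most two in independent uniform signs satisfies $E[V^6]\le5^6E[V^2]^3$. By Markov's inequality, $V>W/200$ has probability $O(W^{-3})$. Summing over the amplifiers of stage $\ell$, we obtain

$$\tilde P(E_{t\ell})=O(sW^{-3}). \tag{18}$$

Now condition, under $\tilde P$, on all the sign vectors, on the parameters of the other stages, and on the answers to the first $t-1$ sweeps. This information determines whether $E_{t\ell}$ occurs. Each query is a function of earlier answers. By induction on the sweeps, the $4s$ remaining parameters are therefore conditionally independent Gaussian vectors, each with its own covariance $I-\Pi_{t-1}$.

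On $E_{t\ell}$, each of the $4s$ variables in the middle of Eq. (17) thus has conditional variance at least $0.99$. Its conditional density is at most $(2\pi\cdot0.99)^{-1/2}$. Unconditionally, these variables are independent and standard Gaussian, with density at least $(2\pi)^{-1/2}e^{-2/W^2}$ on $[1/W,2/W]$. Hence, for large $W$,

$$P(E_{t\ell})=\frac{\tilde P(E_{t\ell}\cap C)}{\tilde P(C)}\le0.99^{-2s}e^{8s/W^2}\,\tilde P(E_{t\ell})\le W^{1/2}\,\tilde P(E_{t\ell}). \tag{19}$$

By Eqs. (18) and (19), the union of the at most $M^2$ events $E_{t\ell}$ has probability $O(sW^{-1/2})=o(1)$. More than $M-2=\Theta(\sqrt{n/\log n})$ sweeps are therefore necessary. **Q.E.D.**

Proposition 3 also shows that the factor $r$ in Prop. 2(a) cannot be replaced by $r^{1-a}$ for any fixed $a\in(0,1)$. Indeed, by Eq. (13), such an improvement would apply to the mapping $G$ of Eq. (12). The games of Prop. 3 could then be solved with $T+(n/T)^{1-a}$ sweeps, up to logarithmic factors. For the best $T$ this is of order $n^{(1-a)/(2-a)}$, which is below the lower bound.
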